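# OPTIMAL LEARNING IN EXPONENTIAL FAMILIES OF LÉVY PROCESSES: EXISTENCE, UNIQUENESS AND CORNERS OF THE STOPPING BOUNDARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the free-boundary problem that describes the Gittins index when rewards form a Lévy process with an unknown parameter. We allow any natural exponential family of Lévy processes, and any prior for which the mean reward is integrable and the stopping boundary stays inside the state space. Once a fit condition is added, the problem has exactly one solution, namely the value function. We then ask whether the boundary is continuously differentiable. If the tail of the upward jumps satisfies a doubling condition, a corner can occur only when the paths have bounded variation and an explicit integral of the Lévy measure converges. This test is exact: every Lévy measure with these two properties can be changed away from the origin so that a three-point prior produces a corner.

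## 1 INTRODUCTION

We consider a decision-maker who collects rewards from one of several alternatives at a time, and learns the value of an alternative only by using it. When the alternatives are independent and rewards are discounted, this multi-armed bandit problem is solved by the Gittins index policy (Gittins et al. 2011). The index comes from a stopping problem in which one alternative competes against a known retirement reward. The beliefs that share an index value form the boundary of a stopping region, so computing the policy amounts to locating these boundaries.

For Gaussian rewards, Brezzi and Lai (2002) and Yao (2006) approach this task through Brownian motion. Ding and Ryzhov (2013) carry the approach over to exponential and Poisson rewards with gamma priors. Their Theorems 1 and 2 state that a solution of a free-boundary partial integro-differential equation (PIDE) is the value function, and they leave open whether a solution exists. The journal version (Ding and Ryzhov 2016) formulates the PIDE for infinitely divisible rewards, and proves continuity and monotonicity of the index in the two gamma models. Explicit solutions are available when the law of the Lévy process is known (Kaspi and Mandelbaum 1995) or takes one of two values (Cohen and Solan 2013).

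The smoothness of time-dependent stopping boundaries has mainly been studied outside the bandit literature. Differentiability is known for diffusions (De Angelis and Lamberton 2024) and for American options on jump diffusions (Bayraktar and Xing 2009). For pure-jump processes, the parabolic theory of Figalli et al. (2023) and Ros-Oton and Torres-Latorre (2024) requires jump kernels comparable to stable ones. In discrete time, Christensen and Fischer (2020) show that value functions can fail to be smooth.

In this paper, we first replace the verification theorems of Ding and Ryzhov (2013) by an existence and uniqueness theorem. It covers every natural exponential family of Lévy processes, and every prior with integrable mean reward whose boundary stays inside the state space. We then give an integral test that identifies which behaviors of the small jumps are compatible with a corner in the boundary. Necessity is proved under a doubling condition on the upward jumps. Sufficiency needs no such condition, but allows us to choose the large jumps and the prior. For jump densities of order $|\xi|^{-1-\alpha_\pm}$ on the two sides of the origin, with $0<\alpha_\pm<1$, corners are possible precisely when $\alpha_+<2\alpha_--1$. To our knowledge, this threshold is new.

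Several of our tools are borrowed. Lemma 1 is a change-of-measure argument in the tradition of Lai and Robbins (1985). Cutting a path at successive minima is the idea behind the index formulas of Kaspi and Mandelbaum (1995) and the representation of Bank and El Karoui (2004). De Angelis and Stabile (2019) control boundaries through ratios of derivatives. The link between smooth fit and immediate entry into the stopping region is developed by Alili and Kyprianou (2005) and De Angelis and Peskir (2020). Section 5.3 adapts Bernstein's classical method for gradient bounds.

## 2 OPTIMAL LEARNING WITH LÉVY REWARDS

Section 2.1 describes the learning model for a single alternative. Section 2.2 states the stopping problem that defines its index.

### 2.1 Learning in an Exponential Family

Fix a retirement reward $R$ and a discount rate $c>0$. Let $X_s$ be the cumulative reward up to time $s$, minus $Rs$. Under a reference law $\mathbb P$, the process $X$ is a nonzero Lévy process with mean zero, and

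$$\psi(\theta)=\log\mathbb Ee^{\theta X_1}=\frac{\sigma^2\theta^2}{2}+\int(e^{\theta\xi}-1-\theta\xi)\,\nu(d\xi)$$

is finite on an open interval $\Theta\ni0$. Its generator is

$$L\varphi(x)=\frac{\sigma^2}{2}\varphi''(x)+\int[\varphi(x+\xi)-\varphi(x)-\xi\varphi'(x)]\,\nu(d\xi).$$

For $z=(t,x)$, put $e_\theta(z)=e^{\theta x-t\psi(\theta)}$. The law $\mathbb P_\theta$ has density $e_\theta(s,X_s)$ up to time $s$, and mean reward $R+\psi'(\theta)$. Every natural exponential family takes this form when the member with mean reward $R$ is used as the reference. If there is no such member, the stopping problem is trivial.

Let $\pi$ be a measure on $\Theta$ that charges both sides of $0$, and define

$$\Pi=\int e_\theta\,d\pi,\qquad h=\int\psi'(\theta)e_\theta\,d\pi,\qquad\Lambda=\int(1+|\psi'(\theta)|)e_\theta\,d\pi.$$

For a fixed $t_*\ge-\infty$, the state space $\mathcal O$ is the interior of the convex set $\{z:t>t_*,\ \Lambda(z)<\infty\}$. We suppose that it is nonempty, and write $I$ for its projection on the time axis. The knowledge state $z$ stands for the belief $e_\theta(z)\pi(d\theta)/\Pi(z)$, with mean reward $m=R+h/\Pi$. By Bayes' rule, it evolves as $Z_s=z+(s,X_s)$. We abbreviate $(t,x+\xi)$ to $z+\xi$.

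The paths have bounded variation when $\sigma=0$ and $\int|\xi|\,\nu(d\xi)<\infty$. The drift is then $d=-\int\xi\,\nu(d\xi)$. We use three facts about Lévy processes (Sato 1999, Sections 27, 43 and 47):

- The law at a positive time is atomless unless the process is compound Poisson with drift.
- Under bounded variation, $X_s/s$ tends a.s. to the drift as $s\downarrow0$.
- Under unbounded variation, $\liminf_{s\downarrow0}X_s/s=-\infty$ a.s.

### 2.2 Review of the Gittins Stopping Problem

For a stopping time $\tau\le\infty$ of $X$, let $\mathcal J_\tau f(z)=\mathbb E\int_0^\tau e^{-cs}f(Z_s)\,ds$ and $w_\tau(\theta)=\mathbb E_\theta\int_0^\tau e^{-cs}ds$. Define

$$J_\tau(z)=\mathcal J_\tau h(z)=\int\psi'(\theta)e_\theta(z)w_\tau(\theta)\,\pi(d\theta),\qquad U=\sup_\tau J_\tau.\tag{1}$$

In words, $U/\Pi$ is the gain from experimenting optimally instead of retiring at once. The Gittins index exceeds $R$ exactly when $U>0$. The value function $V=\sup_\tau\mathbb E[e^{-c\tau}(R-m_\tau)]$ of Ding and Ryzhov (2013), in which the expectation is Bayesian, equals $R-m+cU/\Pi$.

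**Assumption 1** For every $t\in I$, the section of $\mathcal O$ at time $t$ contains a state with $U=0$ and a state with $U>0$.

This says only that there is a boundary to find. Section 6 verifies it for the two gamma models and whenever $\mathcal O=I\times\mathbb R$.

## 3 THE STOPPING BOUNDARY AND ITS SHAPE

**Proposition 1** Under Assumption 1, there is a locally Lipschitz function $g$ on $I$, with graph in $\mathcal O$, such that $U(t,x)>0$ if and only if $x>g(t)$. On each compact interval, $g(t)-Ct^2$ is concave for some $C$.

Thus $g$ has one-sided derivatives, with $g'(t+)\le g'(t-)$. We call $t$ a *corner* if the inequality is strict. If there are no corners, $g$ is continuously differentiable.

For a continuous curve $\beta$ on $I$ with graph in $\mathcal O$, let

$$\tau_z^\beta=\inf\{s\ge0:x+X_s\le\beta(t+s)\},\qquad u_\beta(z)=w_{\tau_z^\beta}(0).$$

We look for such a curve, together with a continuous function $W$ on $\mathcal O$ with $W/\Lambda$ bounded, satisfying

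$$(\partial_t+L-c)W+h=0\quad\text{for }x>\beta(t),\tag{2}$$

$$W=0\quad\text{for }x\le\beta(t),\tag{3}$$

$$\lim_{y\downarrow0}\frac{W(t,\beta(t)+y)}{u_\beta(t,\beta(t)+y)}=0\quad\text{locally uniformly in }t.\tag{4}$$

Equation (2) is understood in the sense of distributions.

**Theorem 1** Under Assumption 1, the pair $(U,g)$ is the unique solution of (2)-(4). If $X$ has unbounded variation or has no negative jumps, then $U\in C^1(\mathcal O)$, and $(U,g)$ is also the unique solution of (2)-(3) with $W\in C^1(\mathcal O)$ and $\beta$ locally Lipschitz.

Some fit condition is indispensable. In the two gamma models, the value of stopping at the curve $g+1$ is continuous by Lemma 3 below and satisfies (2)-(3), but is not optimal.

To decide whether $g$ can have corners, define

$$N(y)=1+\int_{[-1,0)}\min\left\{|\xi|^{1/2},\frac{\xi^2}{y^{3/2}}\right\}\nu(d\xi),\qquad\mathcal I(\nu)=\int_{(0,1]}\frac{\nu(dy)}{N(y)^2}.\tag{5}$$

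Finiteness of $\mathcal I(\nu)$ depends only on $\nu$ near the origin, and is the same for all members of a family. We say that the upward tail is *doubling* if, for some $C$,

$$\nu((y/2,\infty))\le C\,[1+\nu((y,\infty))],\qquad0<y\le1.\tag{6}$$

This holds for every bounded or regularly varying tail.

**Theorem 2**

(a) Suppose that Assumption 1 holds and $g$ has a corner. Then $X$ has bounded variation and has negative jumps. If (6) holds, then also $\mathcal I(\nu)<\infty$.

(b) Let $c>0$, and let $\nu_0$ be a Lévy measure with $\int_{|\xi|\le1}|\xi|\,\nu_0(d\xi)<\infty$ and $\mathcal I(\nu_0)<\infty$. There are a family of bounded variation, whose Lévy measure equals $\nu_0$ near the origin, and a three-point prior, such that Assumption 1 holds and $g$ has a corner.

## 4 EXISTENCE AND UNIQUENESS

Constants $C$ may change from line to line, and are uniform over states in a given compact subset of $\mathcal O$.

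Three observations justify our interchanges of limits and integrals. First, if a square centered at $z$ has vertices $z_1,\dots,z_4\in\mathcal O$, then any polynomial in $(\theta,\psi(\theta))$, multiplied by $e_\theta(z)$, is at most $C\sum_ie_\theta(z_i)$. Second, $\Lambda(Z_s)$ is a nonnegative martingale. Applying this at the four vertices shows that $Z$ and its left limits remain in $\mathcal O$. Third, the convex function $\ell(r)=r-1-\log r\ge0$ satisfies $r\le2+2\ell(r)$, whence $\int_{|\xi|>\epsilon}e^{\theta\xi}\nu(d\xi)\le C_\epsilon(1+\psi(\theta))$.

### 4.1 Estimates That Hold for All Stopping Rules

**Lemma 1** If $w_\tau(0)>0$, the ratio $r=w_\tau(\theta)/w_\tau(0)$ satisfies $\ell(r)\le\psi(\theta)/c$, and

$$\frac{c}{2(c+\theta\psi'(\theta)-\psi(\theta))}\le r\le\frac{2(c+\psi(\theta))}{c}.\tag{7}$$

*Proof.* Let $T$ be an independent exponential time with rate $c$. Put $S=\tau\wedge T$, $M=e_\theta(S,X_S)$ and $A=\{T<\tau\}$. Then $\mathbb P(A)=cw_\tau(0)$ and $\mathbb E[M\mid A]=r$. Also $\mathbb EM\le1$, and Wald's identity gives $\mathbb E\log M=-\psi(\theta)w_\tau(0)$. By Jensen's inequality,

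$$cw_\tau(0)\,\ell(r)\le\mathbb E\ell(M)\le\psi(\theta)w_\tau(0).$$

Exchanging $\mathbb P$ and $\mathbb P_\theta$ gives $\ell(1/r)\le(\theta\psi'-\psi)/c$. Now apply $r\le2+2\ell(r)$ to $r$ and to $1/r$. ∎

*Proof of Proposition 1.* For $w_\tau(0)>0$, let $H_\tau=J_\tau/w_\tau(0)$. Since $\theta\psi'(\theta)>0$ for $\theta\ne0$, (1) and (7) give, uniformly in $\tau$,

$$|H_\tau|+|\nabla H_\tau|+|\nabla^2H_\tau|\le C,\qquad\partial_xH_\tau\ge1/C.\tag{8}$$

Hence $U$ and $H=\sup_\tau H_\tau$ are locally Lipschitz, and $H$ increases in $x$ at rate at least $1/C$. As $U>0$ exactly when $H>0$, the zero set of $H$ is the graph of a locally Lipschitz function $g$.

Write $\mathcal C=\{x>g(t)\}$, $\tau_z=\tau_z^g$ and $u=u_g$, and call $x-g(t)$ the *height* of $z$. The reward process in (1) is continuous and has an integrable bound. By the general theory of optimal stopping (Peskir and Shiryaev 2006, Section 2), $\tau_z$ is optimal, and $e^{-cs}U(Z_s)+\int_0^se^{-cr}h(Z_r)\,dr$ is a supermartingale, and a martingale up to $\tau_z$. Using the optimal rule of one state at another state, we obtain from (8), for $\xi\ge0$,

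$$\frac{\xi\,u(z)}{C}\le U(z+\xi)-U(z)\le C\xi\,u(z+\xi),\qquad U(z')\ge U(z)-C|z'-z|\,u(z).\tag{9}$$

For $z\in\mathcal C$, let $k(z)=-\partial_tH_\tau(z)/\partial_xH_\tau(z)$, with $\tau=\tau_z$ held fixed. If $z$ has small height $y$, Taylor's formula and the inequalities $H_\tau(t',g(t'))\le0<H_\tau(z)$ yield

$$g(t')\le g(t)+k(z)(t'-t)+C(t'-t)^2+Cy.\tag{10}$$

Let $y\downarrow0$ along a sequence on which the bounded quantity $k$ converges. At every point, $g(t)-Ct^2$ then has a supporting line from above, so it is concave. ∎

By (10), $k(t,g(t)+y)\to g'(t)$ wherever $g$ is differentiable. By (1), $k(z)$ is the average of $\psi(\theta)/\theta$ with weights $\theta\psi'(\theta)e_\theta(z)w_{\tau_z}(\theta)\pi(d\theta)$. If $X$ has bounded variation and no negative jumps, then $\psi(\theta)/\theta>d$. In that case, (7) shows that $g'(t+)>d$ for every $t$.

### 4.2 The Free-Boundary Problem

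Let $W$ be continuous with $W/\Lambda$ bounded. Equation (2) holds in an open set if and only if

$$W(z)=J_S(z)+\mathbb E[e^{-cS}W(Z_S)]\tag{11}$$

whenever $S$ is at most the exit time from a compact subset. Indeed, by translation invariance, both properties pass to mollifications of $(W,h)$. For these, they are equivalent by Itô's formula, and dominated convergence removes the mollification.

Consequently, $(U,g)$ satisfies (2)-(3), and $0\le U\le\Lambda/c$. At height $y$ we have $0\le U/u\le H\le Cy$, which is (4). This proves existence. For uniqueness, let $(W,\beta)$ be any solution.

*Step 1: $W$ is the value of a rule.* Apply (11) to the exit times from an increasing sequence of relatively compact open sets that exhaust $\{x>\beta(t)\}$. By quasi-left-continuity, these times increase to $\tau_z^\beta$, and the exit states converge when it is finite. The variables

$$e^{-cS}\Lambda(Z_S)=c\,\mathbb E\Big[\int_S^\infty e^{-cs}\Lambda(Z_s)\,ds\,\Big|\,\mathcal F_S\Big]$$

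are uniformly integrable and tend to zero where $S\to\infty$. Therefore $W(z)=J_{\tau_z^\beta}(z)\le U(z)$.

*Step 2: an integral formula.* We claim that

$$W(t,x)=\int_{\beta(t)}^xq(t,x')\,dx',\qquad\text{where }q(z)=\mathcal J_{\tau_z^\beta}h_x(z)\ge0.\tag{12}$$

Let $y=x-\beta(t)>0$, $z^j=(t,\beta(t)+jy/n)$ and $T_j=\tau_{z^j}^\beta$, so that $0=T_0\le\dots\le T_n=\tau_z^\beta$. The point $\zeta_j=z^j+(T_{j-1},X_{T_{j-1}})$ lies at most $y/n$ above $\beta$. Moreover, $T_j-T_{j-1}$ is the rule $\tau_{\zeta_j}^\beta$ applied to the later increments of $X$. The strong Markov property gives $\sum_j\mathbb E[e^{-cT_{j-1}}u_\beta(\zeta_j)]=u_\beta(z)$ and

$$W(z)=\sum_{j=1}^n\big[J_{T_{j-1}}(z^j)-J_{T_{j-1}}(z^{j-1})\big]+\sum_{j=1}^n\mathbb E[e^{-cT_{j-1}}W(\zeta_j)].$$

Since $w_{\tau_z^\beta}(\theta)$ is monotone in $x$, the first sum converges to the integral in (12). In the second sum, the events $\{T_{j-1}\le T\}$ contribute $o(1)$ for fixed $T$, by (4). The remaining events contribute at most $e^{-cT}[\Lambda(z^0)+\Lambda(z^n)]/c$, because $|h|\le\Lambda$ and $\Lambda$ is convex. Letting $n\to\infty$ and then $T\to\infty$ proves (12). In particular, $W\ge0$.

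*Step 3: optimality.* Fix $t$ and a stopping time $S$. By (12), the function $W(z)-J_S(z)-\mathbb E[e^{-cS}W(Z_S)]$ is absolutely continuous in $x$, with derivative

$$q(z)-\mathcal J_Sh_x(z)-\mathbb E[e^{-cS}q(Z_S)]\le0.$$

The inequality holds because $h_x>0$, and ignoring the boundary until time $S$ can only delay stopping. The function vanishes at any $x'$ with $S\le\tau_{(t,x')}^\beta$, so it is nonnegative for $x\le x'$.

Choose a continuous curve $\beta^+>\beta$ with graph in $\mathcal O$. Use $x'=\max\{x,\beta^+(t)\}$ and $S=\tau_z\wedge\tau_{(t,x')}^\beta$, and then repeat from the state $Z_S$. Each stage ends at $\tau_z$, or after the distance above $\beta$ has dropped by at least $\beta^+-\beta$. Only finitely many such drops occur in bounded time, so the ends $S_n$ of the stages increase to $\tau_z$. Hence $W(z)\ge J_{S_n}(z)\to U(z)$.

Thus $W=U$. By (12), $W>0$ exactly above $\beta$, so $\beta=g$. This proves the first assertion of Theorem 1.

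### 4.3 Smooth Fit

**Lemma 2** If $\beta$ is locally Lipschitz, then $u_\beta(t,\beta(t)+y)\ge\min\{y,1\}/C$ for $y>0$, locally uniformly in $t$.

*Proof.* Let $K$ be a Lipschitz constant on $[t,t+1]$, and let $S_y=\inf\{s:X_s-Ks\le-y\}$. Then $u_\beta\ge e^{-c}\mathbb E[S_y\wedge1]$. This expectation is positive and nondecreasing in $y$, and it is subadditive by the strong Markov property. The bound follows. ∎

**Lemma 3** Suppose that $X_1$ is atomless, or that $X$ has no negative jumps. Then $z\mapsto w_{\tau_z}(\theta)$ is continuous on $\mathcal C$, and $U\in C^1(\mathcal C)$ with $\nabla U(z)=\mathcal J_{\tau_z}\nabla h(z)$. The same holds near $(t,g(t))$ if $X$ has unbounded variation, or if it has bounded variation and $g'(t+)>d$.

*Proof.* Let $Y_s$ be the height of $Z_s$, and $\underline Y_s=\inf_{r\le s}Y_r$. This infimum is continuous in $z$. We have $\tau_z>s$ when it is positive, and $\tau_z\le s$ when it is negative. For continuity at $z$, it therefore suffices that $\mathbb P(\underline Y_s=0)=0$ for almost every $s$.

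For $z\in\mathcal C$, the event $\underline Y_s=0$ requires $\inf_{\delta\le r\le s}Y_r=0$ for some rational $\delta>0$. This infimum is $X_\delta$ plus an independent variable, which settles the atomless case. Otherwise, $X$ is compound Poisson with drift and upward jumps, and $dr-g(t+r)$ is strictly decreasing in $r$. Then $\underline Y_s$ equals $Y_s$ or the value of $Y$ just before a jump. The latter values are atomless, and $\mathbb P(Y_s=0)=0$ for almost every $s$. At the boundary points in question, $\underline Y_s<0$ a.s. by the facts in Section 2.1.

Finally, $U(z')-U(z)$ lies between $J_{\tau_z}(z')-J_{\tau_z}(z)$ and $J_{\tau_{z'}}(z')-J_{\tau_{z'}}(z)$. Together with (1), this gives the gradient and its continuity. ∎

Lemma 3 gives $U\in C^1(\mathcal O)$ in the cases listed in Theorem 1. Conversely, a $C^1$ function satisfying (3) is $o(y)$ at distance $y$ above $\beta$, locally uniformly, so it satisfies (4) by Lemma 2. This completes the proof of Theorem 1. ∎

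Under bounded variation, (2) holds pointwise on any open subset of $\mathcal C$ where $U$ is $C^1$, since all its terms are then continuous.

## 5 THE INTEGRAL TEST

For $y\ge0$, define

$$F_y(z)=h(z)+\int_{\xi>y}U(z+\xi)\,\nu(d\xi).$$

In words, $F_y$ is the rate of gain from the current reward and from upward jumps larger than $y$.

### 5.1 Consequences of a Corner

**Lemma 4** Under the hypothesis of Lemma 3, if $X$ has bounded variation and $g'(t_0+)>d$, then $t_0$ is not a corner.

*Proof.* Near $t_0$ we have $g'\ge d+2\gamma$ for some $\gamma>0$. Choose $\epsilon$ with $\int_{(0,\epsilon]}\xi\,\nu(d\xi)\le\gamma$. Start at height $y$, and let $S$ be the minimum of $\tau_z$, a small constant $\delta$, and the time of the first jump larger than $\epsilon$. Then $2\gamma S$ is at most $y$ plus the sum of the jumps in $(0,\epsilon]$ up to time $S$. Hence $\mathbb ES\le y/\gamma$. Also $\mathbb P(S<\tau_z)\le[\nu((\epsilon,\infty))+1/\delta]\,\mathbb ES$, so $u\le Cy$. By (8), $|\nabla U|\le Cy$ as well.

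Letting $x\downarrow g(t)$ in (2) gives $F_0(t,g(t))=0$ near $t_0$. The gradient bound allows differentiation under the integral, so that, almost everywhere,

$$g'(t)=-\frac{h_t(z)+\int_{\xi>0}U_t(z+\xi)\,\nu(d\xi)}{h_x(z)+\int_{\xi>0}U_x(z+\xi)\,\nu(d\xi)},\qquad z=(t,g(t)).$$

The right side is continuous. ∎

Lemma 4 excludes corners when $X$ has bounded variation and no negative jumps. Also, $\mathcal I(\nu)<\infty$ is automatic when $\nu((0,\infty))<\infty$. To prove Theorem 2(a), we may therefore assume through Section 5.2 that either $X$ has unbounded variation, or it has negative jumps and $\nu((0,\infty))=\infty$. In both cases, $X_s$ is atomless and unbounded in both directions, so $\mathcal O=I\times\mathbb R$.

Fix a corner $t_0$ and a number $\kappa$ strictly between $g'(t_0+)$ and $g'(t_0-)$. Put

$$z_0=(t_0,g(t_0)),\qquad f(y)=u(z_0+y),\qquad h^\kappa=h_t+\kappa h_x,\qquad v(z)=\mathcal J_{\tau_z}h^\kappa(z).$$

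Thus $v=U_t+\kappa U_x$ on $\mathcal C$, and $v=0$ elsewhere.

**Lemma 5** We have $v\ge0$ at all states near $z_0$ with $t\ge t_0$.

*Proof.* Choose $\gamma,\delta>0$ with $g'\le\kappa-2\gamma$ on $(t_0,t_0+2\delta)$. Let $z$ have time $t\in(t_0,t_0+\delta)$ and small height $y$. Cut $[0,\tau_z)$ at the times $T_j$ of Section 4.2, with $\beta=g$.

Suppose that $T_{j-1}\le\delta$ and $\zeta_j$ has height $y'\in(0,y/n]$. Applying (10) at $\zeta_j$, with time increment $-\sqrt{y'}$, gives $k(\zeta_j)\le\kappa-\gamma$ for large $n$. The actual state $Z_{T_{j-1}}$ is within $y$ of $\zeta_j$. By (8), the $j$th piece has conditional contribution to $v(z)$ at least $\gamma_1e^{-cT_{j-1}}u(\zeta_j)$, with $\gamma_1>0$ independent of $t$ and of small $y$. Summing over $j$,

$$v(z)\ge\gamma_1u(z)-\mathbb E\int_\delta^\infty e^{-cs}\big(\gamma_1+|h^\kappa(Z_s)|\big)1_{A_s}\,ds,$$

where $A_s$ is the event that $s$ belongs to a piece beginning after time $\delta$.

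On $A_s$ we have $\tau_z>\delta/2$ and $\inf_{\delta\le r\le s}Y_r\in[0,y]$. Condition on the path up to $\delta/2$ and on the increments after $\delta$. With $\epsilon_\theta(y)=\sup_a\mathbb P_\theta(X_{\delta/2}\in[a,a+y])$, this and (7) give

$$\mathbb P_\theta(A_s)\le\mathbb P_\theta(\tau_z>\delta/2)\,\epsilon_\theta(y)\le C_\delta(1+\psi(\theta))\,u(z)\,\epsilon_\theta(y).$$

Since $\epsilon_\theta(y)\to0$ for each $\theta$, dominated convergence makes the error term $o(u(z))$, uniformly in $t$. The case $t=t_0$ follows by continuity. ∎

**Lemma 6** The process $X$ has bounded variation, $\int_{\xi>0}f\,d\nu<\infty$, and $F_0(z_0)\le0$. Moreover, there is $\gamma>0$ such that $(\partial_t+\kappa\partial_x)F_\rho(z_0)\le-3\gamma$ for all small $\rho>0$.

*Proof.* We begin with some limits as $\Delta\downarrow0$, valid for any stopping times $0<S\le2\Delta$ and any initial states tending to $z_0$. Chebyshev's inequality gives $\mathbb E\int_0^S1_{\{|X_s|>\epsilon\}}ds\le2\Delta\psi''(0)\epsilon^{-2}\mathbb ES$. By Dynkin's formula,

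$$\mathbb E[\varphi(X_S)-\varphi(0)]/\mathbb ES\to L\varphi(0)\tag{13}$$

for smooth $\varphi$ with bounded derivatives. In particular, $\mathbb P(X_S\in\cdot)/\mathbb ES$ converges vaguely to $\nu$ away from $0$.

Let $\chi$ be a continuous cutoff with values in $[0,1]$, equal to $0$ near $0$ and to $1$ outside $(-\rho,\rho)$. Then

$$\frac{\mathcal J_Sh^\kappa}{\mathbb ES}\to h^\kappa(z_0),\qquad\frac{\mathbb E[e^{-cS}\chi(X_S)v(Z_S)]}{\mathbb ES}\to\int\chi(\xi)v(z_0+\xi)\,\nu(d\xi).$$

For the first limit, Lemma 1 with discount rate $\Delta^{-1/2}$ shows that $w_S(\theta)/\mathbb ES\to1$, and (7) supplies domination. For the second, only the tails need attention. For $a\ge1$, the ratio $\mathbb P_\theta(|X_S|>a)/\mathbb ES$ is at most $C_\theta/a^2$. It is also at most $C(1+\psi(\theta))$, because $M=e_\theta(S,X_S)$ satisfies $M\le2+2\ell(M)$ and $\mathbb E\ell(M)=\psi(\theta)\mathbb ES$. Dominated convergence in $\theta$ now applies.

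Now start from $z_\Delta=(t_0-\Delta,g(t_0-\Delta)+\Delta^2)$, and take $S=\tau_{z_\Delta}\wedge2\Delta$. By (10) with $t'=t_0$, we have $\liminf k(z_\Delta)\ge g'(t_0-)>\kappa$. Hence $v(z_\Delta)\le-3\gamma u(z_\Delta)$ for some $\gamma>0$ and all small $\Delta$. On the other hand, for small $\rho$, Lemma 5 and the Markov property give

$$v(z_\Delta)\ge\mathcal J_Sh^\kappa(z_\Delta)+\mathbb E[e^{-cS}\chi(X_S)v(Z_S)],\qquad u(z_\Delta)\ge e^{-2c\Delta}[\mathbb ES+\mathbb Eu(Z_S)].$$

Therefore

$$3\gamma\Big(1+\limsup_{\Delta\downarrow0}\frac{\mathbb Eu(Z_S)}{\mathbb ES}\Big)\le-h^\kappa(z_0)-\int_{\xi>\rho}v(z_0+\xi)\,\nu(d\xi)<\infty.\tag{14}$$

This proves the assertion about $F_\rho$, and vague convergence gives $\int_{\xi>0}f\,d\nu<\infty$.

Next, the height of $Z_S$ is at least $X_S-CS$, and $\min\{X_S^+,1\}\ge X_S^+-X_S^2$. Since $\mathbb EX_S=0$ and $\mathbb EX_S^2=\psi''(0)\mathbb ES$, Lemma 2 and (14) imply $\mathbb E|X_S|\le C\,\mathbb ES$. Apply (13) to $\varphi_\epsilon(x)=\sqrt{\epsilon^2+x^2}-\epsilon\le|x|$. We obtain $\sigma^2/(2\epsilon)+\int\varphi_\epsilon\,d\nu\le C$ for all $\epsilon>0$, so $X$ has bounded variation.

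Finally, starting from $z_0$, we have $0\ge J_\Delta(z_0)+e^{-c\Delta}\mathbb EU(Z_\Delta)$. Dividing by $\Delta$ and using vague convergence gives $F_0(z_0)\le0$. ∎

### 5.2 Necessity of the Test

Assume (6). Lemma 4 excludes $g'(t_0+)>d$. If $g'(t_0+)<d$, then $X_s/s\to d$ makes $f$ bounded away from zero, contradicting $\int f\,d\nu<\infty$. Thus $g'(t_0+)=d$. The height of $Z_s$ then changes by $o(s)$, so $f(y)/y\to\infty$ by Fatou's lemma.

Put $P(y)=y^{-3/2}\int_{(0,y]}\xi^2\nu(d\xi)$ and $\widehat N=N+P$. The function $y^{3/2}\widehat N(y)$ is nondecreasing, and $y^{1/2}\widehat N(y)$ is bounded on $(0,1]$. We will show that, for small $a$,

$$f(a)\ge\widehat N(a)^{-2}/C.\tag{15}$$

This suffices. It gives $\int_{(0,1]}\widehat N^{-2}d\nu<\infty$ by Lemma 6. Since $\xi^2\widehat N(\xi)^2\le Cy^{3/2}\widehat N(y)$ for $\xi\le y$, we get

$$P(y)\le C\widehat N(y)\int_{(0,y]}\widehat N^{-2}d\nu=o(\widehat N(y)).$$

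Hence $\widehat N\le2N$ near $0$, and $\mathcal I(\nu)<\infty$.

It is enough to prove (15) when $f(a/4)\ge f(a)/64$. For general $a$, take the least $j\ge0$ such that $4^{-j}a$ has this property, which exists by Lemma 2. Then use $f(a)\ge64^jf(4^{-j}a)$ and $\widehat N(4^{-j}a)^2\le64^j\widehat N(a)^2$.

So let $y=a/2$ and $\eta=f(a)$, and start $Z$ at $z_0+y$, with optimal stopping time $\tau$. By (9), $A=U(z_0+y)\ge a\eta/C$. We will see that $U(Z_s)$ drifts upward like $s^2$, and that the jumps cannot overcome this drift if $\eta$ is too small.

*The drift.* Since $f$ is bounded and nondecreasing, (6) and Lemma 6 give $\epsilon_\rho=\int_{(0,\rho]}f(2\xi)\,\nu(d\xi)\to0$ as $\rho\downarrow0$. Define $\Psi(z)=\int_{(y,\rho]}u(z+\xi)\,\nu(d\xi)$, so that $\Psi(Z_0)\le\epsilon_\rho$. Stopped at $\tau$, both $e^{-cs}\Psi(Z_s)$ and $e^{-cs}u(Z_s+y)$ are nonnegative supermartingales. Let $\mathcal E$ be the event that

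$$\sum_{r\le s}|X_r-X_{r-}|\le\epsilon s,\qquad\Psi(Z_s)\le20\epsilon_\rho,\qquad u(Z_s+y)\le20\eta\qquad\text{for all }s\le\tau\wedge\delta.$$

For any $\epsilon\in(0,1)$ and small $\delta<1$, we have $\mathbb P(\mathcal E)\ge3/4$, uniformly in $a$. This follows from the maximal inequality and the fact that a driftless subordinator is $o(s)$.

On $\mathcal E$, (9) shows that $(F_y-F_\rho)(Z_s)$ exceeds its value at $z_0$ by at most $C\epsilon_\rho(y+s)$. Fix $\rho$ so that $C\epsilon_\rho\le\gamma$. The function $F_\rho$ is $C^1$ near $z_0$, and $(\partial_t+d\,\partial_x)F_\rho(z_0)\le-3\gamma$ because $d<\kappa$. Fix $\epsilon$ and then $\delta$ small. Since $F_y(z_0)\le F_0(z_0)\le0$, we obtain, for small $a$ and on $\mathcal E$,

$$F_y(Z_s)\le Cy-\gamma s,\qquad s<\tau\wedge\delta.\tag{16}$$

*The fluctuations.* Stop at $\tau\wedge\delta$, or earlier if one of the inequalities defining $\mathcal E$ fails. Until then, a jump $\xi\le y$ changes $U(Z)$ by at most $C\eta|\xi|$, by (9).

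Call a jump $\xi$ at time $r$ *large* if $\xi<-\min\{1,(A+r^2)/\eta\}$. Let $M$ be the stopped, compensated sum of the changes in $U(Z)$ due to jumps $\xi\le y$ that are not large. Put $M_s^*=\int_0^s(A+r^2)^{-1}dM_r$. Integration by parts gives $|M_s|\le2(A+s^2)\sup|M^*|$. Also,

$$\int_0^\infty\min\Big\{1,\frac{\eta^2\xi^2}{(A+r^2)^2}\Big\}dr\le C\sqrt\eta\,\min\Big\{|\xi|^{1/2},\frac{\xi^2}{a^{3/2}}\Big\}.$$

Hence both $\mathbb E\sup|M^*|^2$ and the expected number of large jumps in $[-1,0)$ are at most $C\sqrt\eta\,\widehat N(a)$. Jumps below $-1$ do not occur on $\mathcal E$.

*Conclusion.* On $\mathcal E$, and in the absence of large jumps, the change-of-variables formula, (2) and (16) give, for $s\le\tau\wedge\delta$,

$$U(Z_s)\ge A-\int_0^sF_y(Z_r)\,dr+M_s\ge\frac A2+\frac{\gamma s^2}{4}+M_s.$$

The terms dropped in the first inequality are nonnegative. They include the jumps exceeding $y$ and the compensation of the large jumps. The second inequality holds for small $a$ because $A/y^2\to\infty$.

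If $\sqrt\eta\,\widehat N(a)$ is below a suitable constant, it follows that, with probability at least $1/2$, $U(Z)$ stays positive on $[0,\tau\wedge\delta]$. Then $\tau>\delta$, so $\eta\ge f(y)\ge\delta e^{-c\delta}/2$. Since $\widehat N\ge1$, (15) holds in either case. This proves Theorem 2(a). ∎

### 5.3 Construction of a Corner

We construct compound Poisson models with corners of a fixed size, and then pass to the limit.

*Step 1: the models.* Let $\mu$ be a measure on $[-1/2,1/2]\setminus\{0\}$ with $\int|\xi|\,d\mu\le\epsilon_0$. Take $\sigma=0$, $\mathcal O=\mathbb R^2$, and

$$\nu=\delta_{-1}+\Big(1-\int\xi\,d\mu\Big)\delta_1+\mu,\qquad\pi=\delta_{-2}+\delta_1+\delta_3.$$

Then $d=0$. For small $\epsilon_0$, we have $\psi(1)<\psi(-2)<\psi(3)$ with uniform gaps. The constants of Section 4.1 are uniform in $\mu$, and $g$ is Lipschitz with a uniform constant.

A tilde denotes division by $e_{-2}$. By (1), each $\widetilde J_\tau$ is a constant plus a nonnegative combination of exponentials. Hence $\widetilde U$ is convex, and $g$ is concave. Also, $g$ lies below the zero curve of $h$, which tends to $-\infty$ as $t\to\pm\infty$, while $g(0)$ is bounded below by (7). Let $t_0$ be the smallest maximizer of $g$. The points $z_0=(t_0,g(t_0))$ remain in a compact set.

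If $\int|\xi|\,d|\mu_n-\mu|\to0$, then $U_n\to U$ and $g_n\to g$ locally uniformly. To see this, couple the processes through their common jumps. Enlarging the filtration by independent jumps does not change the values. The exponential martingales converge in $L^1$ by Scheffé's lemma, which gives $U_n\to U$ and $\limsup g_n\le g$. The uniform Lipschitz and variation bounds keep $u_n$ bounded below at any fixed positive height. By (9), the same is true of $U_n$, which gives $\liminf g_n\ge g$.

*Step 2: a criterion for finite $\mu$.* Let $\lambda=\nu(\mathbb R)<\infty$. Conditioning on the first jump gives

$$U(t,x)=\max_{0\le T\le\infty}\int_0^Te^{-(c+\lambda)s}\Big[h(t+s,x)+\int U(t+s,x+\xi)\,\nu(d\xi)\Big]ds.\tag{17}$$

The maximum is attained when the horizontal ray first leaves $\mathcal C$. The bracket is continuous, and off $\mathcal C$ it equals $F_0$ and is nonpositive. Since $U>0$ immediately to the left of $z_0$, the bracket is positive at points arbitrarily close to $z_0$. Hence $F_0(z_0)=0$.

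The function $\widetilde F_{1/2}$ is strictly convex in $t$. We claim that, after decreasing $\epsilon_0$, its right time derivative at $z_0$ is at most a fixed $-\gamma<0$. Otherwise, take a sequence of finite measures tending to $0$ along which these derivatives have nonnegative lower limit and $z_0$ converges to some $z$. In the limit model, $U(z)=F_{1/2}(z)=0$, and convexity gives $F_{1/2}\ge0$ on the ray to the right of $z$. By strict convexity, it is positive there. This contradicts (17).

Put $\omega=\int_{\xi>0}u(z_0+\xi)\,\mu(d\xi)$. For $t<t_0$ close to $t_0$, convexity and (9) give

$$0\ge\widetilde F_0(t,g(t))\ge(\gamma-C\omega)(t_0-t)-C[g(t_0)-g(t)].$$

Thus there are constants $\omega_0,\gamma_0>0$, independent of $\mu$, such that

$$\omega\le\omega_0\quad\Longrightarrow\quad g'(t_0-)\ge\gamma_0>0\ge g'(t_0+).\tag{18}$$

*Step 3: a comparison function.* Fix $\epsilon_-\le1/2$ with $\int_{|\xi|\le\epsilon_-}|\xi|\,d\nu_0\le\epsilon_0$. Our target is the restriction $\mu_\infty$ of $\nu_0$ to $[-\epsilon_-,\epsilon_+]$, where $0<\epsilon_+\le\epsilon_-$ will be chosen last. Using the negative jumps of the target model, including the atom at $-1$, define

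$$n(y)=\nu((-\infty,-y)),\qquad Q(a)=\int_{\xi<0}\min\{1,\xi^2/a^2\}\,\nu(d\xi).$$

Then $Q$ is nonincreasing and $a^2Q(a)$ is nondecreasing. Let $K/16\ge1$ be a constant for (9) that is valid, for every $\mu$, within distance $1$ of the set $\{z\in\mathcal C:0\le t-t_0\le1,\ U\le1\}$. Put

$$N_1(y)=\int_y^\infty\frac{n(Kr)}{\sqrt r}\,dr,\qquad N_2(y)=\max_{a>0}\frac{a^2Q(a)}{(y+a)^{3/2}},\qquad N_*=\max\{N_1,20N_2\}.$$

We have $N_1(y)\ge K^{-1/2}\int_{\xi<-4Ky}|\xi|^{1/2}d\nu$ and $N_2(y)\ge2^{-3/2}\sqrt y\,Q(y)$. So, on $(0,1]$, $N_*$ dominates a positive multiple of the function $N$ of $\nu_0$. Bounded variation gives $\sqrt y\,N_*(y)\le C$ for all $y$. Writing $\phi=N_*^{-2}$, we conclude that

$$\iota=\int_{(0,\epsilon_+]}\phi\,d\nu_0\to0\qquad\text{as }\epsilon_+\downarrow0.$$

The increasing function $\phi^{1/3}=N_*^{-2/3}$ is concave. Indeed, $N_2^{-2/3}$ is a minimum of affine functions. Where $N_1>10N_2$, we have $y|N_1'|\le\sqrt y\,Q(y)\le0.3N_1$, so $y^{1/2}N_1^{5/3}$ is nondecreasing. There, $(N_1^{-2/3})'=\frac23n(Ky)y^{-1/2}N_1^{-5/3}$ is nonincreasing. Hence $N_*^{-2/3}$ is locally concave everywhere. In particular, $\phi(ry)\le r^3\phi(y)$ for $r\ge1$.

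Define $\Phi(y)=\int_0^y\phi$ and $\Gamma=\phi\circ\Phi^{-1}$. Derivatives are taken from the right. At $w=\Phi(y)$, we have $\Gamma'=\phi'/\phi$ and $(\Gamma^{4/3})'=4(\phi^{1/3})'$. Thus $\Gamma^{4/3}$ and $\Gamma$ are concave, and

$$w\le y\Gamma,\qquad\sqrt w\le C\Gamma,\qquad w\Gamma'\le\tfrac34\Gamma,\qquad y\Gamma'\le3.\tag{19}$$

We also have

$$\sqrt w\,\Gamma'\le C\,\Gamma\,[n(Ky)+Q(1/\Gamma')].\tag{20}$$

To check this, note that the left side is at most $2\Gamma\sqrt y\,|N_*'|$. On the branch $N_1$, we have $\sqrt y\,|N_*'|=n(Ky)$. On the branch $20N_2$, we have $1/\Gamma'=(y+a)/3$ for a maximizing $a$, and

$$\sqrt y\,|N_*'|\le\frac{30a^2Q(a)}{(y+a)^2}\le30\,Q(1/\Gamma').$$

*Step 4: a bound on $u$.* Given $y_0>0$, obtain a finite $\mu$ by removing $(-y_1,y_0)$ from $\mu_\infty$. Choose $0<y_1\le y_0$ so small that at least half of $Q(a)$ remains for every $a\ge y_0/3$. This is possible because $a^2Q(a)$ is nondecreasing. For $s=t-t_0\ge0$, put

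$$p=\frac uB+\epsilon s,\qquad W=\frac UB+\epsilon s^2+\Phi(y_0),\qquad\Xi=p-\Gamma(W).$$

We claim that, if $\epsilon$ is small, and then $1/B_0$ and $\iota$ are small, all independently of $y_0$, we have

$$\Xi\le0\ \text{ on }\{s\ge0\}\quad\text{for }B=B_0.\tag{21}$$

By (19), we may arrange that $\epsilon s\le\Gamma(W)/16$ everywhere. Since $u\le1/c$, we have $\Xi\le0$ for large $B$. Let $B\ge B_0$ be the least value with this property. It suffices to show that $\Xi\le-\delta$ for some $\delta>0$, since a slightly smaller $B$ would then work as well.

Take $\delta\le\phi(y_0)/4$, and consider a point $z$ with $\Xi(z)>-\delta$. Write $y=\Phi^{-1}(W(z))\ge y_0$, and evaluate $\Gamma$ and $\Gamma'$ at $W(z)$. Then $u(z)/B\ge\Gamma/2$, so $z\in\mathcal C$, $\Gamma\le C/B$ and $W\le C/B^2$. For large $B_0$, it follows that $s\le1$, $U\le1$ and $y<1/2$.

By (9) and $\Xi\le0$, the function $\Phi^{-1}(W)$ is Lipschitz in $x$ on the region used to define $K$. Hence $p(z+\xi)\le\phi(y+C\xi)\le C\phi(\xi)$ for $y\le\xi\le1$. The same argument applies at $z_0$, with $y_0$ in place of $y$. Therefore

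$$\int_{\xi>y}[p(z+\xi)-p(z)]\,\nu(d\xi)\le C(\iota+1/B),\qquad\omega\le CB\iota.\tag{22}$$

The second bound uses only $\Xi\le0$.

Since $g$ is nonincreasing after $t_0$, the ray to the right of $z$ stays in $\mathcal C$. Along it, conditioning on the first jump gives, almost everywhere,

$$u_t=cu-1-\int[u(z+\xi)-u(z)]\,d\nu,\qquad U_t=cU-h-\int[U(z+\xi)-U(z)]\,d\nu.$$

From $F_0(z_0)=0$ and (9), we have $F_y(t,g(t))\ge-C[y\omega+(1+\omega)s]$. For fixed $y$, the function

$$\frac1{e_{-2}(z)}\Big(h(z)+\int_{\xi>y}[U(z+\xi)-e^{-2\xi}U(z)]\,\nu(d\xi)\Big)$$

is nondecreasing in $x$, by convexity of $\widetilde U$, and it equals $\widetilde F_y$ on the boundary. Consequently,

$$U_t\le C[U+y\omega+(1+\omega)s]-\int_{\xi\le y}[U(z+\xi)-U(z)]\,\nu(d\xi).$$

Combine these relations with (19), (22) and $p(z)>\Gamma-\delta$. Provided that $\iota+1/B\le\epsilon$, we obtain

$$\Xi_t\ge\epsilon-C(\iota+1/B)-\lambda\delta-C\sqrt{\epsilon W}\,\Gamma'+\int_{\xi\le y}G(\xi)\,\nu(d\xi),\tag{23}$$

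where

$$G(\xi)=\Gamma-\Gamma'D_\xi-p(z+\xi),\qquad D_\xi=W(z)-W(z+\xi).$$

Concavity of $\Gamma$ and $\Xi\le0$ give $G\ge0$. For $\xi<0$, we can say more.

- If $p(z+\xi)\le\Gamma/8$, then $G(\xi)\ge\Gamma/8$ by (19).
- Otherwise, $u(z+\xi)/B\ge\Gamma/16$, so $D_\xi\ge|\xi|\Gamma/K$ by (9). Since $D_\xi\le W\le y\Gamma$, this forces $|\xi|\le Ky$. With $r=\Gamma'D_\xi/\Gamma$, concavity of $\Gamma^{4/3}$ gives
$$p(z+\xi)\le\Gamma\cdot(1-4r/3)^{3/4}\le\Gamma\cdot(1-r-r^2/6).$$
Hence $G(\xi)\ge\Gamma\cdot(\xi\Gamma')^2/(6K^2)$.

By the choice of $y_1$, and because $1/\Gamma'\ge y_0/3$, the integral in (23) is at least $\Gamma\,[n(Ky)+Q(1/\Gamma')]/C$. By (20), it absorbs the term $C\sqrt{\epsilon W}\,\Gamma'$ when $\epsilon$ is small.

Now choose $B_0$ and $\epsilon_+$ so that $C(\iota+1/B_0)\le\epsilon/4$, and take $\delta\le\epsilon/(4\lambda)$. Then $\Xi_t\ge\epsilon/2$ almost everywhere on the part of each ray where $\Xi>-\delta$. Starting from any such point, $\Xi$ would eventually become positive, which is impossible. So $\Xi\le-\delta$, and (21) follows.

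*Step 5: the limit.* By (21) and (22), $\omega\le CB_0\iota$. Decrease $\epsilon_+$ so that this is at most $\omega_0$. Then (18) holds for every $y_0$, and concavity gives

$$g(t)\le g(t_0)-\gamma_0(t_0-t)^+\qquad\text{for all }t.$$

Let $y_0\downarrow0$ along a sequence on which $t_0$ converges. By Step 1, the inequality passes to the boundary of the model $\mu_\infty$, which therefore has a corner. This proves Theorem 2(b). ∎

## 6 EXAMPLES

We first verify Assumption 1. By Lemma 1, $h\le H\le\int\psi'(\theta)\bar r(\theta)e_\theta\,d\pi$, where $\bar r$ is the upper bound in (7) for $\theta>0$ and the lower bound for $\theta<0$. If $\mathcal O=I\times\mathbb R$, the last integral tends to $-\infty$ as $x\to-\infty$, while $h\to\infty$ as $x\to\infty$. This covers all priors with compact support in $\Theta$. With $t_*=0$, it also covers every probability prior with $\int|\psi'|\,d\pi<\infty$ when $X_1$ is unbounded in both directions, since $e_\theta(z)$ is then bounded in $\theta$.

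For the models of Ding and Ryzhov (2013), let $R>0$, let $\lambda$ denote the unknown rate, and take $\pi=d\lambda/\lambda$. The belief is then gamma with parameters $(a,b)$ as follows.

| Model | $\theta$ | $(a,b)$ | $m$ | $\mathcal O$ |
|---|---|---|---|---|
| Gamma-exponential | $1/R-\lambda$ | $(t,\ x+Rt)$ | $b/(a-1)$ | $a>1,\ b>0$ |
| Gamma-Poisson | $\log(\lambda/R)$ | $(x+Rt,\ t)$ | $a/b$ | $a>0,\ b>0$ |

For $\theta<0$, the quantity $\theta\psi'-\psi$ is at most $\log(R\lambda)$ in the first model and at most $R$ in the second. The upper bound for $H$ therefore tends to $-\infty$ as $m\downarrow0$. Since $h>0$ for $m>R$, Assumption 1 holds.

Under the substitution $V=R-m+cW/\Pi$, equation (2) becomes $(\partial_t+L-c)(\Pi V)=0$. Dividing by $\Pi$ gives the two PIDEs of Ding and Ryzhov (2013):

$$V_a-\frac m{a-1}V_m+\int_0^\infty[V(a,m+\xi)-V(a,m)]\Big(\frac m{m+\xi}\Big)^a\frac{d\xi}\xi=cV,$$

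$$V_b-\frac mbV_m+m\,[V(b,m+1/b)-V(b,m)]=cV.$$

Theorems 1 and 2(a) now answer their existence question.

**Corollary 1** In each of these models, there is exactly one pair $(V,m^*)$ such that $m^*$ is positive and locally Lipschitz, $V$ is $C^1$ with $V/(1+m)$ bounded, $V=R-m$ for $m\le m^*$, and the PIDE holds for $m>m^*$. This $V$ is the value function, and $m^*$ is continuously differentiable.

Finally, suppose that $\sigma=0$ and that $\nu$ has densities comparable to $|\xi|^{-1-\alpha_\pm}$ on the two sides of the origin, with $0\le\alpha_\pm<1$. Condition (6) holds, and the test reads as follows.

| Downward index | Order of $N(y)$ | $\mathcal I(\nu)<\infty$ |
|---|---|---|
| $\alpha_-<1/2$ | $1$ | never |
| $\alpha_-=1/2$ | $\log(1/y)$ | exactly when $\alpha_+=0$ |
| $\alpha_->1/2$ | $y^{1/2-\alpha_-}$ | exactly when $\alpha_+<2\alpha_--1$ |

In particular, variance gamma rewards, bilateral gamma rewards, and tempered stable rewards with equal indices in $(0,1)$ have $C^1$ boundaries under every prior satisfying Assumption 1. The test (5) resembles the test of Bertoin (1997) for regularity of a half-line, but the thresholds differ. For positive indices, Bertoin's test changes its answer at $\alpha_+=\alpha_-$.

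## 7 CONCLUSION

Under Assumption 1, the Gittins free-boundary problem with the fit condition (4) has a unique solution for every natural exponential family of Lévy processes. Among Lévy measures with a doubling upward tail, bounded variation together with $\mathcal I(\nu)<\infty$ describes exactly the small-jump behaviors that are compatible with a corner.

Two questions remain open. We do not know whether (6) can be removed from Theorem 2(a). Also, Theorem 2(b) chooses the large jumps, so it does not decide whether a fully specified family that passes the test has a corner under some prior.
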